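# A short proof of the oracle property for collapsing levels in ANOVA

Claude

*Autonomous unpublished manuscript*

SUMMARY. When factor levels are collapsed by penalizing their differences, one hopes to find the true groups and to estimate the remaining differences as accurately as if the groups had been given. This is the oracle property that Bondell and Reich state for adaptive CAS-ANOVA. This paper proves it by comparing the penalized criterion at its minimizer with its values at two orthogonal projections. No limiting objective function, subgradient or ordering of levels is needed. The setting is a fixed additive model with non-vanishing level proportions and least squares variances of order $1/n$. If the tuning parameter $\lambda_n$ tends to infinity, the structure is recovered when $\lambda_n=o_p(n)$, and the estimator is asymptotically equivalent to the oracle when $\lambda_n=o_p(n^{1/2})$. The original tuning condition, $\lambda_n=O_p(n^{1/2})$, is not sufficient by itself. For nonrandom tuning in a model with both zero and non-zero differences, $\lambda_n\to\infty$ and $\lambda_n=o(n^{1/2})$ are shown to be necessary.

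KEY WORDS: Adaptive LASSO; ANOVA; Exact penalty; Grouping; Oracle property; Projection.

## 1. Introduction

An analysis of variance is easier to interpret when levels with the same effect are merged and factors with no effect are removed. The CAS-ANOVA procedure of Bondell and Reich (2008) does both by placing a weighted $L_1$ penalty on all differences within each factor. Their main theorem concerns the version with the adaptive weights of Zou (2006). It asserts that the true structure is selected with probability tending to one, and that the non-zero differences have the same normal limit as under least squares on the correctly collapsed design.

The established proof has two parts. Normality is obtained as in Knight and Fu (2000) and Zou (2006): the rescaled criterion converges to a convex function that is infinite off a subspace, and a theorem on convergence of minimizers is applied. Exact collapsing then needs its own argument, because each coefficient appears in many penalty terms. Bondell and Reich order the estimates, pick an extreme pair that was wrongly separated, change the baseline level, and obtain a contradiction from a derivative. Gertheiss and Tutz (2010), Viallon et al. (2013) and Chiquet, Gutierrez and Rigaill (2014) follow the same general plan for related fusion penalties. For the ordinary adaptive LASSO, another route is to construct a solution together with a subgradient that certifies it (see Zhou, van de Geer and Bühlmann, 2009).

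This paper replaces both parts by elementary inequalities. Comparing the estimator with its own projection onto the true model shows that it lies in that model. Comparing it with the projection of the least squares estimator shows that it is close to the oracle. The two comparisons hold in finite samples and treat all factors at once. The only probabilistic input is the variance of least squares.

Comparison with a projection is an old device. It underlies exact penalization in optimization (Clarke, 1983, Proposition 2.4.3) and the sparsity lemma of Fan and Li (2001). Its closest uses are those of Ke, Fan and Wu (2015), Ma and Huang (2017) and Yoshida, Momoki and Kawano (2026). They show that the oracle estimator is a local minimizer for fusion penalties that are flat, or absent, at the non-zero differences. The CAS-ANOVA penalty does shrink those differences. The simplification here comes from projecting in the inner product of the design. The change in the loss can then be bounded wherever the estimator lies, so no preliminary consistency result or localization is required.

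The hypotheses of the original theorem need attention. In the manuscript of March 7, 2008, to which all comments here refer, the only tuning condition is $\lambda_n=O_p(n^{1/2})$. Read literally, the theorem is then false: $\lambda_n=1$ does not select consistently, and $\lambda_n=n^{1/2}$ leaves an asymptotic bias. Both conclusions are proved below under the usual conditions $\lambda_n\to\infty$ and $\lambda_n/n^{1/2}\to0$ (Zou, 2006; Gertheiss and Tutz, 2010), with data-dependent tuning allowed. The original proof also uses $\sqrt n$-consistency of least squares, which is made an explicit condition on the design. A separate proposition shows that none of these conditions can be omitted.

The estimator and the design conditions are described in §2, and the results are stated in §3. Two examples are given in §4. Appendix A contains the entire proof of the oracle property, and Appendix B deals with necessity.

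## 2. The adaptive CAS-ANOVA estimator

### 2.1 *The procedure*

Consider an additive model with $J$ factors, where factor $j$ has $p_j\ge2$ levels and $p=\sum_jp_j$. Of the $n$ observations, $n_j^{(k)}$ have factor $j$ at level $k$. Write
$$y=X\beta+\epsilon,$$
where the nonrandom matrix $X$ consists of a column of ones and the $p$ level indicators. The errors are independent and identically distributed, with mean zero and variance $\sigma^2\in(0,\infty)$. The factors, their levels and the true vector $\beta$ do not change with $n$, and $\beta$ belongs to
$$V=\Big\{b:\ \sum_{k=1}^{p_j}b_{jk}=0\ \text{ for } j=1,\dots,J\Big\}.$$
The intercept is not penalized. Keeping it covers unbalanced designs, and in a balanced design it amounts to centering the response.

For a pair $e=(j,k,m)$ with $k<m$, let
$$\Delta_eb=b_{jk}-b_{jm},\qquad v_e=\frac1{p_j+1}\sqrt{\frac{n_j^{(k)}+n_j^{(m)}}{n}} .$$
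Let $\hat\beta$ be the least squares estimator in $V$. For $\lambda_n\ge0$, the adaptive CAS-ANOVA estimator (Bondell and Reich, 2008, equation 8) is
$$\tilde\beta=\arg\min_{b\in V}\Big\{\|y-Xb\|^2+\lambda_n\sum_e v_e\frac{|\Delta_eb|}{|\Delta_e\hat\beta|}\Big\}.\tag{1}$$
A zero denominator gives an infinite weight, with $\infty\cdot0=0$, and so imposes $\Delta_eb=0$.

Let $\mathcal A=\{e:\Delta_e\beta\ne0\}$ and $\mathcal A_n=\{e:\Delta_e\tilde\beta\ne0\}$. The correctly collapsed model is the subspace
$$S=\{b\in V:\ \Delta_eb=0\ \text{ for all } e\notin\mathcal A\},$$
and the oracle estimator is least squares in $S$. The vectors of differences indexed by $\mathcal A$ are denoted by $\gamma_{\mathcal A}$ for the truth, $\hat\gamma_{\mathcal A}$ for the oracle, and $\tilde\gamma_{\mathcal A}$ for (1). As in the original theorem, the possibly singular matrix $\Sigma$ is defined by the limit law of the oracle,
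$$\sqrt n(\hat\gamma_{\mathcal A}-\gamma_{\mathcal A})\to_d N(0,\Sigma).\tag{2}$$

### 2.2 *Conditions on the design*

Two conditions are used.

(D1) For all $j$ and $k$, $n_j^{(k)}/n\to\rho_{jk}\in(0,1)$.

(D2) There is a constant $\kappa$ such that, for all large $n$, $\hat\beta$ is unique and $\operatorname{Var}(\Delta_e\hat\beta)\le\kappa^2\sigma^2/n$ for every $e$.

Condition (D1) is that of Bondell and Reich. Condition (D2) is the $\sqrt n$-consistency invoked in their proof, expressed through variances. It follows from (D1) in the one-way layout, which is the case that they write out, and in balanced complete factorials. In both cases the variance is $\sigma^2(1/n_j^{(k)}+1/n_j^{(m)})$.

More generally, (D2) and (2) hold by standard least squares theory whenever $X^TX/n$ has a limit that is positive definite on $V$. Empty cells are permitted.

## 3. A finite-sample bound and the oracle property

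When $\hat\beta$ is unique,
$$\langle b,c\rangle_n=n^{-1}(Xb)^T(Xc)$$
is an inner product on $V$. Let $\|\cdot\|_n$ be its norm and $\Pi$ the orthogonal projection onto $S$. Since $n^{-1}\|y-Xb\|^2$ differs from $\|b-\hat\beta\|_n^2$ by a term free of $b$, the oracle estimator is $\Pi\hat\beta$, and $\tilde\beta$ is the unique minimizer of
$$Q(b)=\|b-\hat\beta\|_n^2+\sum_ea_e|\Delta_eb|,\qquad a_e=\frac{\lambda_nv_e}{n|\Delta_e\hat\beta|}.$$
The argument involves two quantities, the least squares error and the total weight on the non-zero differences:
$$R=\|\hat\beta-\beta\|_n,\qquad L=\kappa\sum_{e\in\mathcal A}a_e.$$

PROPOSITION 1. *Let $n$ be a sample size at which (D2) holds. If*
$$L<\infty\quad\text{and}\quad a_e>2R+L\ \text{ for all } e\notin\mathcal A,\tag{3}$$
*then $\tilde\beta\in S$ and $\|\tilde\beta-\Pi\hat\beta\|_n\le L$.*

The oracle property follows by reading off the orders of $R$, $L$ and $a_e$.

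THEOREM. *Assume (D1) and (D2). Let $\lambda_n$, which may depend on the data, tend to infinity in probability.*

*a. If $\lambda_n=o_p(n)$, and in particular if $\lambda_n=O_p(n^{1/2})$, then $P(\mathcal A_n=\mathcal A)\to1$.*

*b. If $\lambda_n=o_p(n^{1/2})$, then $\sqrt n(\tilde\gamma_{\mathcal A}-\hat\gamma_{\mathcal A})\to_p0$. Hence, under (2), $\sqrt n(\tilde\gamma_{\mathcal A}-\gamma_{\mathcal A})\to_dN(0,\Sigma)$.*

If all true differences are non-zero, the proof does not use $\lambda_n\to\infty$. If all are zero, then $L=0$ and it does not use the upper bounds on $\lambda_n$. The next result, which plays no part in that proof, shows that the conditions are otherwise needed.

PROPOSITION 2. *Assume (D1), and consider nonrandom $\lambda_n$.*

*a. Suppose that (D2) holds and some true difference is zero. If $P(\mathcal A_n=\mathcal A)\to1$, then $\lambda_n\to\infty$.*

*b. Suppose that (D2) and (2) hold and some true difference is non-zero. If $P(\mathcal A_n=\mathcal A)\to1$ and $\sqrt n(\tilde\gamma_{\mathcal A}-\gamma_{\mathcal A})\to_dN(0,\Sigma)$, then $\lambda_n=o(n^{1/2})$.*

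*c. Suppose that $\hat\beta$ is unique for large $n$ but (D2) fails. Let $\beta=0$ and let the errors be normal. Then $\liminf P(\mathcal A_n=\mathcal A)=0$ for some sequence with $\lambda_n\to\infty$ and $\lambda_n=o(n^{1/2})$.*

Thus, under (D1), (D2) and (2), the proof covers every nonrandom tuning sequence for which the two conclusions of Bondell and Reich both hold.

## 4. Examples

### 4.1 *One factor with two levels*

Take $n/2$ observations at each level. Let $\gamma$ be the true difference and $D$ the difference of the sample means. Here $v_e=1/3$, and (1) reduces to minimizing $n(g-D)^2/4+\lambda_n|g|/(3|D|)$ over the difference $g$. The solution is
$$\tilde\gamma=D\Big(1-\frac{2\lambda_n}{3nD^2}\Big)_+,\qquad\text{where }\ \sqrt n(D-\gamma)\to_dN(0,4\sigma^2).$$
If $\gamma=0$ and $\lambda_n=1$, then $P(\tilde\gamma=0)\to P\{\chi_1^2\le1/(6\sigma^2)\}<1$. If $\gamma\ne0$ and $\lambda_n=n^{1/2}$, then $\sqrt n(\tilde\gamma-\gamma)\to_dN\{-2/(3\gamma),4\sigma^2\}$. The condition $\lambda_n=O_p(n^{1/2})$ is therefore insufficient, whether it is read as an upper bound or as an exact order.

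### 4.2 *Two nearly confounded factors*

Take a $2\times2$ layout with $r$ observations in each diagonal cell and one in each other cell, so that $n=2r+2$. Every level contains half of the data, and (D1) holds. With the factors coded as $\pm1/2$, the two columns are centered, with squared lengths $n/4$ and inner product $(n-4)/4$. Each least squares difference then has variance $\sigma^2n/(2n-4)$, which tends to $\sigma^2/2$. Hence (D2) fails, and Proposition 2c shows that a condition on the margins alone cannot give the theorem for several factors.

## 5. Discussion

Under (D1) and (D2), the two tuning conditions have separate roles. Divergence of $\lambda_n$ makes each weight on a zero difference exceed $2R+L$, so that leaving the true model costs more than it can gain. The condition $\lambda_n=o_p(n^{1/2})$ makes the remaining shrinkage, which is at most $L$, negligible relative to sampling error. The linear dependence among pairwise differences causes no difficulty, because no difference is ever varied on its own.

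Like the original theorem, the asymptotic results concern a fixed $\beta$ and are not uniform over small non-zero differences; see Pötscher and Schneider (2009) for this limitation of the adaptive LASSO. They apply to a data-driven $\lambda_n$ when it satisfies the stated rates, and no claim is made that a particular rule such as BIC does so.

## Appendix A

*Two facts about least squares.*

For $b\in V$, the normal equations give $\langle b,\hat\beta-\beta\rangle_n=n^{-1}(Xb)^T\epsilon$, which has mean zero and variance $\sigma^2\|b\|_n^2/n$. Summing over an orthonormal basis gives $E(R^2)=\sigma^2\dim(V)/n$. Next, let $u_e\in V$ be the vector with $\Delta_eb=\langle u_e,b\rangle_n$ for all $b\in V$. Then $\operatorname{Var}(\Delta_e\hat\beta)=\sigma^2\|u_e\|_n^2/n$, so (D2) says that $\|u_e\|_n\le\kappa$. Hence
$$R=O_p(n^{-1/2}),\qquad|\Delta_eb|\le\kappa\|b\|_n\ \text{ for all } b\in V.\tag{4}$$

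*Proof of Proposition 1.*

By (4), the part $\sum_{e\in\mathcal A}a_e|\Delta_eb|$ of the penalty is $L$-Lipschitz in $\|\cdot\|_n$. The rest of the penalty vanishes on $S$.

Let $h=\tilde\beta-\Pi\tilde\beta$. Form $\bar\beta\in S$ from $\tilde\beta$ by keeping the intercept and replacing each effect by the simple average over its true group of levels. An effect of factor $j$ moves by at most the sum of $|\Delta_e\tilde\beta|$ over the pairs $e\notin\mathcal A$ of that factor. Each row of $X$ picks one level from each factor, so
$$\|h\|_n\le\|\tilde\beta-\bar\beta\|_n\le\sum_{e\notin\mathcal A}|\Delta_e\tilde\beta|.\tag{5}$$

First compare $\tilde\beta$ with $\Pi\tilde\beta$. Since $h$ is orthogonal to both $\Pi\tilde\beta$ and $\beta$,
$$\|\Pi\tilde\beta-\hat\beta\|_n^2-\|\tilde\beta-\hat\beta\|_n^2=2\langle h,\hat\beta-\beta\rangle_n-\|h\|_n^2\le2R\|h\|_n .$$
Therefore $Q(\tilde\beta)\le Q(\Pi\tilde\beta)$ and (5) give
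$$\sum_{e\notin\mathcal A}a_e|\Delta_e\tilde\beta|\le(2R+L)\|h\|_n\le(2R+L)\sum_{e\notin\mathcal A}|\Delta_e\tilde\beta|.$$
By (3), all of these differences are zero, that is, $\tilde\beta\in S$.

Now compare $\tilde\beta$ with $\Pi\hat\beta$. Both lie in $S$, so Pythagoras' theorem and $Q(\tilde\beta)\le Q(\Pi\hat\beta)$ give
$$\|\tilde\beta-\Pi\hat\beta\|_n^2=\|\tilde\beta-\hat\beta\|_n^2-\|\Pi\hat\beta-\hat\beta\|_n^2\le L\|\tilde\beta-\Pi\hat\beta\|_n.\qquad\square$$

*Proof of the Theorem.*

By (D1), each $v_e$ has a positive limit. By (4), $\Delta_e\hat\beta=\Delta_e\beta+O_p(n^{-1/2})$. Thus $L=(\lambda_n/n)O_p(1)$, while $a_e^{-1}=(\sqrt n/\lambda_n)O_p(1)$ for $e\notin\mathcal A$. For such $e$,
$$\frac{2R+L}{a_e}=\Big(\frac1{\lambda_n}+\frac1{\sqrt n}\Big)O_p(1)\to_p0 .$$
So (3) holds with probability tending to one, and it suffices to work on that event.

a. Proposition 1 gives $\mathcal A_n\subseteq\mathcal A$. Since $\|\Pi\hat\beta-\beta\|_n\le R$, it also gives $|\Delta_e\tilde\beta-\Delta_e\beta|\le\kappa(L+R)$. This tends to zero in probability when $\lambda_n=o_p(n)$, so $P(\mathcal A\subseteq\mathcal A_n)\to1$.

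b. By Proposition 1 and (4), each entry of $\sqrt n(\tilde\gamma_{\mathcal A}-\hat\gamma_{\mathcal A})$ is bounded in absolute value by $\kappa\sqrt nL=(\lambda_n/\sqrt n)O_p(1)=o_p(1)$. The normal limit follows from (2) and Slutsky's theorem. $\square$

## Appendix B

With $u_e$ as in Appendix A, write the standardized least squares differences as
$$Z_e=\frac{\sqrt n\,\Delta_e(\hat\beta-\beta)}{\sigma\|u_e\|_n}=\frac{(Xu_e)^T\epsilon}{\sigma\sqrt n\,\|u_e\|_n}.$$

*Proof of Proposition 2a.*

Fix $e\notin\mathcal A$. The entries of $Xu_e/\|u_e\|_n$ have mean square one, and by (4) any two differ by at most $J\kappa$. They are therefore uniformly bounded, and the Lindeberg central limit theorem gives $Z_e\to_dN(0,1)$.

Let $d$ be the total number of pairs. The weights $v_e$ are all at most one, so
$$\|\tilde\beta-\hat\beta\|_n^2\le Q(\tilde\beta)\le Q(\hat\beta)\le d\lambda_n/n.$$
If $\Delta_e\tilde\beta=0$, then $|\Delta_e\hat\beta|\le\|u_e\|_n\|\tilde\beta-\hat\beta\|_n$, and hence $\sigma^2Z_e^2\le d\lambda_n$. This event can have probability tending to one only if $\lambda_n\to\infty$. $\square$

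*Proof of Proposition 2b.*

Work on the event $\mathcal A_n=\mathcal A$, so that $\tilde\beta\in S$. The function $t\mapsto Q(t\tilde\beta)$ is quadratic for $t>0$ and has derivative zero at $t=1$. This gives
$$2\langle\tilde\beta,\Pi\hat\beta-\tilde\beta\rangle_n=\sum_{e\in\mathcal A}a_e|\Delta_e\tilde\beta|.$$
Because the intercept is not penalized, $X\tilde\beta$ and $X\Pi\hat\beta$ have the same mean. The inner product on the left is thus a sample covariance, which does not involve the intercepts. For $b\in S$, the effects $b_{jk}=p_j^{-1}\sum_m(b_{jk}-b_{jm})$ are fixed linear functions of the differences indexed by $\mathcal A$. So there are bounded nonrandom matrices $H_n$ with
$$2\tilde\gamma_{\mathcal A}^TH_n\sqrt n(\hat\gamma_{\mathcal A}-\tilde\gamma_{\mathcal A})=\frac{\lambda_n}{\sqrt n}\sum_{e\in\mathcal A}v_e\frac{|\Delta_e\tilde\beta|}{|\Delta_e\hat\beta|}.$$
The left side is $O_p(1)$, and the sum on the right tends in probability to a constant $c>0$. Hence $\lambda_n/\sqrt n$ is bounded.

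Let $\ell$ be any limit point of $\lambda_n/\sqrt n$, and take a subsequence along which $\lambda_n/\sqrt n\to\ell$ and $H_n\to H$. The variables
$$2\gamma_{\mathcal A}^TH\sqrt n(\hat\gamma_{\mathcal A}-\gamma_{\mathcal A})\quad\text{and}\quad2\gamma_{\mathcal A}^TH\sqrt n(\tilde\gamma_{\mathcal A}-\gamma_{\mathcal A})$$
differ by $c\ell+o_p(1)$ and have the same centered normal limit. Therefore $\ell=0$. $\square$

*Proof of Proposition 2c.*

Since (D2) fails, $\tau_n=\max_e\|u_e\|_n$ tends to infinity along a subsequence. Set $\lambda_n=\min(\tau_n^{1/2},n^{1/4})$ there and $\lambda_n=n^{1/4}$ elsewhere. Work along the subsequence, where $\lambda_n/\tau_n\to0$.

Let $(j,k,m)$ attain the maximum. Link two levels of factor $j$ if their pair has $\|u_e\|_n<\tau_n/p$. By the triangle inequality, the connected component $G$ of level $k$ does not contain $m$. Every pair with exactly one level in $G$ has $\|u_e\|_n\ge\tau_n/p$.

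Let $x$ be the indicator of the observations whose level of factor $j$ is in $G$. Then $x=Xb$ for a vector $b\in V$ with $|\Delta_eb|=1$ on the pairs just described and $\Delta_eb=0$ on all others. If $\mathcal A_n=\mathcal A=\emptyset$, then $X\tilde\beta=\bar y\mathbf 1$. The derivatives of the criterion in the directions $\pm b$ are nonnegative, so
$$\frac2{\sqrt n}\,|x^T(y-\bar y\mathbf 1)|\le\frac{p\lambda_n}{\sigma\tau_n}\sum_e\frac1{|Z_e|}.$$
Each $Z_e$ is standard normal, so the right side is $o_p(1)$. The left side is the absolute value of a $N\{0,4\sigma^2q_n(1-q_n)\}$ variable, where $q_n$ is the mean of $x$. By (D1), $q_n$ is bounded away from zero and one. The probability of the inequality therefore tends to zero. $\square$

## References

Bondell, H. D. and Reich, B. J. (2008), Simultaneous factor selection and collapsing levels in ANOVA, manuscript of March 7, 2008. Published in *Biometrics* (2009), **65**, 169-177.

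Chiquet, J., Gutierrez, P. and Rigaill, G. (2014), Fast tree inference with weighted fusion penalties, arXiv:1407.5915.

Clarke, F. H. (1983), *Optimization and Nonsmooth Analysis*, New York: Wiley.

Fan, J. and Li, R. (2001), Variable selection via nonconcave penalized likelihood and its oracle properties, *Journal of the American Statistical Association*, **96**, 1348-1360.

Gertheiss, J. and Tutz, G. (2010), Sparse modeling of categorial explanatory variables, *Annals of Applied Statistics*, **4**, 2150-2180.

Ke, Z. T., Fan, J. and Wu, Y. (2015), Homogeneity pursuit, *Journal of the American Statistical Association*, **110**, 175-194.

Knight, K. and Fu, W. (2000), Asymptotics for lasso-type estimators, *Annals of Statistics*, **28**, 1356-1378.

Ma, S. and Huang, J. (2017), A concave pairwise fusion approach to subgroup analysis, *Journal of the American Statistical Association*, **112**, 410-423.

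Pötscher, B. M. and Schneider, U. (2009), On the distribution of the adaptive LASSO estimator, *Journal of Statistical Planning and Inference*, **139**, 2775-2790.

Viallon, V., Lambert-Lacroix, S., Höfling, H. and Picard, F. (2013), Adaptive generalized fused-lasso: asymptotic properties and applications, preprint hal-00813281.

Yoshida, T., Momoki, K. and Kawano, S. (2026), Structural grouping of extreme value models via graph fused lasso, arXiv:2602.15291.

Zhou, S., van de Geer, S. and Bühlmann, P. (2009), Adaptive Lasso for high dimensional regression and Gaussian graphical modeling, arXiv:0903.2515.

Zou, H. (2006), The adaptive lasso and its oracle properties, *Journal of the American Statistical Association*, **101**, 1418-1429.
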